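# Cross-validation for truncated local polynomial ridge regression estimators: an oracle inequality for every design

Claude

*Autonomous unpublished manuscript*

**Abstract**

For random design nonparametric regression with sparse data, Deng, Chu and Cheng (J. Statist. Plann. Inference 93 (2001) 225–238) proposed choosing the bandwidth and the ridge parameter of the local linear ridge regression estimator (LLRRE) by leave-one-out cross-validation. Their evidence was a simulation study. In this paper the method is justified with no condition on the design distribution. We consider truncated local polynomial fits of any degree in any dimension, using a compactly supported polynomial kernel such as the Epanechnikov kernel. For bounded responses, the integrated square error of the cross-validated estimator is, with high probability, at most $1+\eta$ times the smallest one over all ridge matrices and an exponentially wide interval of bandwidths, plus $C_\eta(\log n)^2/n$. The zero ridge is included, although one observation can then move the whole fit by a constant amount. For a Lipschitz regression function on $[0,1]$ and sub-Gaussian errors, the LLRRE needs no truncation. If its unnormalized slope ridge is at least $\alpha\in(0,1]$, the remainder is of order $(\log n)^3/(\alpha n)$. Examples show that the factor $1/\alpha$ is necessary, and that truncation cannot be omitted in two dimensions.

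*MSC:* 62G08; 62J07

*Keywords:* Asymptotic optimality; Cross-validation; Finite-sample behavior; Local polynomial estimator; Oracle inequality; Ridge regression; Sparse design

## 1. Introduction

The local linear estimator (LLE) is a standard tool of nonparametric regression, because of its minimax efficiency (Fan, 1993) and its behavior at the boundary (Fan and Gijbels, 1992). Both properties are derived for windows that contain many well spread design points.

However, where the design is sparse or clustered, the conditional variance of the LLE can be arbitrarily large. Seifert and Gasser (1996, 2000) repair this by ridging, which gives the local linear ridge regression estimator (LLRRE). Other repairs include shrinkage (Hall and Marron, 1997) and bounds on the fitted coefficients (Kohler, 2002). Deng et al. (2001) derive the bias and variance of the LLRRE, and recommend selecting its bandwidth and ridge parameter together by leave-one-out cross-validation. They do not prove that this selection works.

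The available theory does not cover the designs for which ridging was introduced. The asymptotic results of Härdle and Marron (1985) for the Nadaraya–Watson estimator, and of Xia and Li (2002) and Li and Racine (2004) for local polynomial fits, concern regions where the design density is regular and positive. Li (1987) measures error at the design points, a criterion which Deng et al. (2001, Remark 3.8) reject because it misses the erratic behavior between them. For arbitrary designs, Walk (2002) and Györfi et al. (2002, Chapter 8) treat local averages with nonnegative weights. The oracle inequality in the latter has a remainder of order at least $n^{-1/2}$, which exceeds the risk $n^{-4/5}$ of the LLE. Concentration results such as those of Bousquet and Elisseeff (2002) and Avelin and Viitasaari (2022) require that one observation have little effect on the estimator. Local polynomial fits lack this property, even after truncation.

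The purpose of this article is to show that cross-validation nevertheless succeeds for every design distribution. The kernel is assumed throughout to be a polynomial on its compact support.

It is shown in Section 3 that, for truncated fits and bounded responses, the cross-validation score estimates the realized integrated square error (ISE) up to a term free of the parameters, a small relative error, and a remainder of order $(\log n)^2/n$. This holds simultaneously for a continuum of bandwidths and all ridge matrices. A similar result follows for the untruncated LLRRE on $[0,1]$, when the regression function is Lipschitz, the errors are sub-Gaussian and the slope ridge is bounded below. For nondegenerate errors, the usual bandwidth range and an unpenalized intercept, cross-validation is then asymptotically optimal for every design density. This is a regression counterpart of the theorem of Stone (1984) for density estimation.

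Section 2 defines the estimators, and Section 3 states the results. Section 4 gives examples that mark their limits. The proofs are in the appendix.

## 2. Regression settings and estimators

Let $(X_j,Y_j)$, $j=1,\dots,n$, with $n\ge2$, be independent copies of a random vector $(X,Y)$ in $\mathbb R^d\times\mathbb R$, and write

$$Y_j=m(X_j)+\varepsilon_j,\qquad E(\varepsilon_j\mid X_j)=0. \tag{1}$$

The distribution $\mu$ of $X$ is arbitrary. It may have atoms, gaps or unbounded support, or lie on a set of lower dimension. The distribution of the error may depend on $X$.

Let $U(u)$ be the vector of monomials of degree at most $q$ in $u\in\mathbb R^d$, beginning with the constant, and put $e=U(0)$. For a kernel $K$ and a bandwidth $h$, set $Z_j=(x-X_j)/h$ and

$$S(x)=\sum_jK(Z_j)U(Z_j)U(Z_j)^{\mathsf T},\qquad T(x)=\sum_jK(Z_j)U(Z_j)Y_j.$$

A parameter is a triple $\theta=(q,h,\Lambda)$, where the ridge matrix $\Lambda$ is symmetric and nonnegative definite. The local polynomial ridge regression estimator is

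$$\hat m_\theta(x)=e^{\mathsf T}\{S(x)+\Lambda\}^{-1}T(x), \tag{2}$$

with the value 0 when the matrix is singular.

For $\Lambda=0$, the degrees $q=0$ and $q=1$ give the Nadaraya–Watson estimator and the LLE. The LLRRE is the case $d=q=1$, $\Lambda=\operatorname{diag}(\lambda_0,\lambda_1)$. Our sums are not normalized, so our $\lambda_0,\lambda_1$ are $nh$ times those of Deng et al. (2001).

For $M>0$, let $\bar m_\theta=\max\{-M,\min(\hat m_\theta,M)\}$ be the truncated estimator. Let $\bar m_{\theta,i}$ be its version computed without $(X_i,Y_i)$, using the same $\theta$. Define

$$\mathrm{ISE}(\theta)=\int(\bar m_\theta-m)^2\,d\mu,\qquad \mathrm{CV}(\theta)=n^{-1}\sum_{i=1}^n\{\bar m_{\theta,i}(X_i)-Y_i\}^2.$$

Given a parameter set $\Theta$, let $\hat\theta$ be a measurable minimizer of CV over $\Theta$. If the minimum is not attained, an approximate minimizer may be used, and twice its tolerance is added to the oracle bounds below. We write $\mathrm{ISE}^*$, $\mathrm{CV}^*$ and $\hat\theta^*$ for the corresponding quantities without truncation.

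## 3. Results

The theorems draw on the following assumptions.

(A1) $K(u)=\kappa(u)I(\|u\|\le1)$. Here $\|\cdot\|$ is the Euclidean or the maximum norm, and $\kappa$ is a polynomial with $\kappa(0)>0$ and $0\le\kappa\le1$ on the unit ball.

(A2) Every $\theta\in\Theta$ has $q\le p$ and $h\in[h_0,2^Jh_0]$, for given $h_0>0$ and integers $p\ge0$, $J\ge1$.

(A3) $|m|\le M/4$.

(A4) $E\{\exp(t\varepsilon)\mid X\}\le\exp(\sigma^2t^2/2)$ for all real $t$.

(A5) $d=1$ and $\mu$ is supported in $[0,1]$. On this interval, $|m|\le M_0$ and $m$ has Lipschitz constant $M_1$. Every $\theta\in\Theta$ gives either the Nadaraya–Watson estimator or an LLRRE with $\lambda_0\ge0$ and $\lambda_1\ge\alpha$, where $0<\alpha\le1$.

Assumption (A1) covers the uniform, Epanechnikov, biweight and triweight kernels, in radial or product form. Assumption (A2) places no restriction on $\Lambda$.

Theorem 3.1 is the main result. Theorem 3.2 treats the untruncated LLRRE, and Theorem 3.3 gives asymptotic optimality. To state them, let $0<\delta<1$ and $0<\eta\le1$, and put

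$$L_n=\log(nJ/\delta),\qquad r_n=8nM^{-1}E\{|\varepsilon|I(|\varepsilon|>M/4)\}.$$

If $|Y|\le M/8$, then (A3) holds and $r_n=0$.

**Theorem 3.1.** *Suppose that* (A1)–(A3) *hold. There is a constant $C$, depending only on $d$, $p$ and $K$, such that with probability at least $1-\delta-r_n$,*

$$\Big|\mathrm{CV}(\theta)-n^{-1}\sum_j\varepsilon_j^2-\mathrm{ISE}(\theta)\Big|\le\eta\,\mathrm{ISE}(\theta)+\exp(C/\eta)\frac{M^2L_n^2}{n}\quad\text{for all }\theta\in\Theta, \tag{3}$$

*and*

$$\mathrm{ISE}(\hat\theta)\le(1+\eta)\inf_{\theta\in\Theta}\mathrm{ISE}(\theta)+\exp(C/\eta)\frac{M^2L_n^2}{n}. \tag{4}$$

**Theorem 3.2.** *Suppose that* (A1), (A2), (A4) *and* (A5) *hold. There is a constant $C$, depending only on $K$, such that with probability at least $1-\delta$,*

$$\mathrm{ISE}^*(\hat\theta^*)\le(1+\eta)\inf_{\theta\in\Theta}\mathrm{ISE}^*(\theta)+\exp(C/\eta)\Big(M_0^2+M_1^2+\frac{\sigma^2L_n}{\alpha}\Big)\frac{L_n^2}{n}. \tag{5}$$

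**Theorem 3.3.** *Fix the distribution of $(X,Y)$. Suppose that* (A1) *and* (A4) *hold, $m$ is bounded, $\mu$ has a Lebesgue density, and $\operatorname{Var}(\varepsilon\mid X)\ge\sigma_0^2>0$. For fixed $p$ and $\gamma>0$, let every $\theta\in\Theta=\Theta_n$ satisfy*

$$q\le p,\qquad n^{-(1-\gamma)/d}\le h\le n^{-\gamma},\qquad\Lambda e=0.$$

*Take $M=\log n$. Then, almost surely,*

$$\frac{\mathrm{ISE}(\hat\theta)}{\inf_{\theta\in\Theta_n}\mathrm{ISE}(\theta)}=1+O(1/\log n). \tag{6}$$

*If* (A5) *also holds with a fixed $\alpha$, then* (6) *holds for $\mathrm{ISE}^*$ and $\hat\theta^*$.*

We add some remarks on these results.

**Remark 3.1** (*The proposal of Deng, Chu and Cheng*). The last part of Theorem 3.3 applies to the procedure in Remark 3.8 of Deng et al. (2001), with the bandwidth range of their assumption (A4). In their normalization, the only restriction on the ridge search is $nh\lambda_1\ge\alpha$. The design density may be discontinuous, vanish on intervals, or be unbounded like their Beta$(1/3,1)$ density.

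Truncation never increases the error under (A3). So if $\Theta$ contains the LLE at each bandwidth considered, (4) also compares the cross-validated truncated estimator with the ordinary LLE at its best bandwidth for the sample at hand. For $|Y|\le M/8$, taking $\delta=1/n$ in (4) gives a bound in their criterion, the mean ISE:

$$E\,\mathrm{ISE}(\hat\theta)\le(1+\eta)\inf_{\theta\in\Theta}E\,\mathrm{ISE}(\theta)+\exp(C/\eta)M^2\log^2(nJ)/n. \tag{7}$$

**Remark 3.2** (*Adaptation to smoothness and dimension*). Assume (A1) and $|Y|\le M/8$. Suppose that $m$ lies in a Hölder ball of order $s\le p+1$ on $\mathbb R^d$. Suppose also that, for $h\le1$, the support of $\mu$ can be covered by $O(h^{-d_0})$ balls of radius $h$, where $d_0>0$. Let $\Theta$ consist of all parameters with $q\le p$ and $2^{-n}\le h\le1$. It is shown in the appendix that

$$E\,\mathrm{ISE}(\hat\theta)=O\big(n^{-2s/(2s+d_0)}\big). \tag{8}$$

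There is no logarithmic loss, and the procedure uses no knowledge of $s$ or $d_0$.

**Remark 3.3** (*What replaces stability*). The proof divides $\mathbb R^d$ into cells of size comparable to $h$. A uniform law in one cell leaves an error of logarithmic size, which is too large to be summed over the cells. The errors of distant cells cancel, but they can have heavy tails, and discarding their large values introduces a bias. The main step bounds this bias. It rests on Lemma A.1(b): apart from points of high leverage, any collection of fits obtained by adding one observation, or by deleting one, is dominated by a bounded number of its own members. These fits need not be close to one another.

**Remark 3.4** (*Limitations*). The proof uses the polynomial form of the kernel, and does not cover the Gaussian, triangular or tricube kernels. We do not claim that the factor $\exp(C/\eta)$ or the powers of $L_n$ are optimal.

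## 4. Examples

In these examples the errors are standard normal, $h=1$, and $K$ is the indicator of $[-1,1]^d$. The designs lie in $[0,1]^d$ and depend on $n$, as Theorems 3.1 and 3.2 permit. Each window contains all the data. The Nadaraya–Watson estimator, denoted by $\theta_0$, is therefore the mean $\bar Y$. Let $\theta_1$ be the linear fit with ridge $\alpha$ on each slope and none on the intercept. In the first two examples $\Theta=\{\theta_0,\theta_1\}$.

**Example 4.1** (*The factor $1/\alpha$ in* (5) *is necessary*). Let $d=1$, $m=0$, $\alpha=\alpha_n\in(0,1]$ and $a=(\alpha/n)^{1/2}$. Put mass $5/n$ at 1, and divide the rest equally between 0 and $a$. With probability tending to $\exp(-5)$, no design point equals 1. Condition on this event, and set

$$V=\sum_j(X_j-\bar X)^2,\qquad t=\frac{V}{V+\alpha},\qquad\zeta=V^{-1/2}\sum_j(X_j-\bar X)Y_j.$$

Then $V/\alpha\to1/4$ and $t\to1/5$ in probability. Given a design with $V>0$, the variables $\zeta$ and $n^{1/2}\bar Y$ are independent and standard normal.

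The residual sum of squares of $\theta_1$ is that of $\theta_0$ minus $(2t-t^2)\zeta^2$. The diagonal entries of its hat matrix are uniformly $\{1+t+o_p(1)\}/n$. The usual formula for deleted residuals gives

$$n\{\mathrm{CV}^*(\theta_1)-\mathrm{CV}^*(\theta_0)\}=\tfrac25-\tfrac9{25}\zeta^2+o_p(1).$$

Also $\alpha^{1/2}\hat m_{\theta_1}(1)=2\zeta/5+o_p(1)$. Consider the event that $|\zeta|\ge2$ and $n\bar Y^2\le1$. It shows that, for large $n$, with unconditional probability at least $10^{-4}$,

$$\mathrm{ISE}^*(\hat\theta^*)\ge\frac3{\alpha n},\qquad\text{while}\qquad\min_\Theta\mathrm{ISE}^*\le\frac1n.$$

Thus the remainder in (5) is sharp in $\alpha$ and $n$, up to logarithms. For $\alpha=1/n$, the error of the selected estimator does not tend to 0.

**Example 4.2** (*Truncation is necessary in two dimensions*). Let $d=2$, $\alpha=1$, $a=n^{-1/2}$ and $m(x)=4x_1(1-x_1)$. Put mass $5/n$ at $(1/2,1)$. Divide the rest in proportions $1/4,1/4,1/2$ among $(0,0)$, $(1,0)$ and $(1/2,a)$. Condition on the event that $(1/2,1)$ is not observed.

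On the other three points, $m$ equals $w=x_2/a\in\{0,1\}$, and $w$ is uncorrelated with $x_1$. The ridge criterion divided by $n$ converges to

$$1+E(w-b_0-b_1x_1-b_2w)^2+b_2^2,$$

whose minimizer is $(b_0,b_1,b_2)=(2/5,0,1/5)$. The diagonal entries of the hat matrix are $O_p(1/n)$. Hence $\mathrm{CV}^*(\theta_1)\to1+4/25$ and $\mathrm{CV}^*(\theta_0)\to1+1/4$, so $\theta_1$ is selected.

Its value at $(1/2,1)$ is $n^{1/2}\{1/5+o_p(1)\}$. Therefore

$$\mathrm{ISE}^*(\hat\theta^*)\to\tfrac4{25}+\tfrac15=\tfrac9{25},\qquad\mathrm{ISE}^*(\theta_0)\to\tfrac14.$$

So the oracle inequality fails without truncation, even for a quadratic regression function. Deleting the coordinate $x_1$ gives the same failure for $d=1$ with bounded $m$.

**Example 4.3** (*The truncated LLE is not stable*). Use the design of Example 4.1 with $a=n^{-1/2}$. Let $m(a)=1$ and $m(0)=m(1)=0$, and consider the LLE truncated at $M=\log n$.

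If $k$ design points equal 1, then $V\to k+1/4$, and $a$ times the fitted slope tends to $1/(1+4k)$. Hence the ISE tends to $4k^2/(1+4k)^2$. Since $k$ is asymptotically Poisson with mean 5, the ISE does not concentrate around its mean. When $k=1$, deleting one observation changes the fit by about $2/5$ at every other design point. By (3), the cross-validation score still follows the realized ISE.

## Appendix: Proofs

Unless stated otherwise, $C$ denotes a constant that depends only on $d$, $p$ and $K$, and may change between occurrences. Suprema over parameters are suprema of Borel functions over Borel sets, so they are measurable after completion.

### A.1. Reductions and notation

We first reduce Theorem 3.1 to bounded errors. Put $b=M/4$ and $c(x)=E\{\varepsilon I(|\varepsilon|>b)\mid X=x\}$. Using independent randomization, let $\varepsilon'=b\operatorname{sign}c(X)$ with probability $|c(X)|/\{b+|c(X)|\}$, and let $\varepsilon'=\varepsilon I(|\varepsilon|\le b)$ otherwise. Then

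$$E(\varepsilon'\mid X)=0,\qquad|\varepsilon'|\le b,\qquad n\Pr(\varepsilon'\ne\varepsilon)\le r_n.$$

After scaling the responses, we may thus assume that $M=1$ and $|m|,|\varepsilon|\le1/4$. Let $\tau$ denote truncation to $[-1,1]$. For every real $f$,

$$\tfrac34\min\{1,|f-m(x)|\}\le|\tau(f)-m(x)|\le\tfrac54\min\{1,|f-m(x)|\}. \tag{A.1}$$

We treat one degree $q$ and one of the $J$ dyadic bandwidth intervals at a time. After scaling the design, the interval is $[1,2]$. Until the proof of Theorem 3.1, $\theta$ ranges over all $h\in[1,2]$ and all $\Lambda$. Let $L\ge C_0\log n$, with $C_0$ a sufficiently large constant.

Choose $\rho,\kappa_0>0$ so that $K\ge\kappa_0$ on $[-\rho,\rho]^d$. Partition $\mathbb R^d$ into cubes $Q$ of side $\rho$, called cells. The fit on $Q$ uses only observations in $Q^+$, the set of points within distance 2 of $Q$. The cells can be divided into at most $C$ *classes*, in each of which the sets $Q^+$ are disjoint.

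For a finite data set $D$, with repetitions allowed, write $f_D$ for the fit (2) and $g_D=\tau(f_D)-m$. The dependence on $\theta$ is suppressed. Write $D+z$ and $D-z$ for the addition and deletion of an observation $z$. With $z_i=(X_i,Y_i)$, define

$$A_Q=\sum_{X_i\in Q}g_{D-z_i}(X_i)^2,\qquad B_Q=B_Q(D)=n\int_Qg_D^2\,d\mu,$$

and let $A=\sum_QA_Q$ and $B=\sum_QB_Q$. For the actual sample,

$$n\,\mathrm{CV}-\sum_i\varepsilon_i^2=A-2\sum_i\varepsilon_ig_{D-z_i}(X_i),\qquad n\,\mathrm{ISE}=B. \tag{A.2}$$

For $x\in Q$, define the leverage

$$\ell_D(x)=\sup\Big\{P(x)^2:\ P\text{ a polynomial of degree}\le q,\ \sum_{X_j\in Q}P(X_j)^2\le1\Big\}\in[0,\infty].$$

It does not depend on $h$, $\Lambda$ or the responses. Its values at the design points in $Q$ form the diagonal of a projection matrix of rank at most $\dim U$. Hence

$$\sum_{X_i\in Q}\ell_D(X_i)\le C. \tag{A.3}$$

Call $x$, or an observation at $x$, *light* if $\ell_D(x)\le\kappa_0/2$, and *heavy* otherwise. Each cell contains at most $C$ heavy design points.

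Let $x,x'\in Q$ and $u=U\{(x-x')/h\}$. Every observation in $Q$ has kernel weight at least $\kappa_0$ at $x$. So if $\Gamma=S(x)+\Lambda$ is nonsingular,

$$u^{\mathsf T}\Gamma^{-1}u=\sup\{(v^{\mathsf T}u)^2:v^{\mathsf T}\Gamma v\le1\}\le\ell_D(x')/\kappa_0. \tag{A.4}$$

### A.2. Adding or deleting one observation

Part (a) below is a leverage calculation of the kind used by Forster and Warmuth (2002) and Mourtada et al. (2021). The selection in part (b) is a barycentric spanner (Awerbuch and Kleinberg, 2008).

**Lemma A.1.** *Fix $D$, $\theta$, $Q$ and one of the signs $\pm$. Consider observations $z=(x',y')\in Q\times[-1/2,1/2]$, which belong to $D$ if the sign is minus.*

(a) *We have $|g_{D\pm z}(x')-g_D(x')|\le C\min\{1,\ell_D(x')\}$.*

(b) *Every nonempty set $\mathcal Z$ of such observations that are light for $D$ contains $z^1,\dots,z^k$, with $k\le C$, such that*

$$g_{D\pm z}(x)^2\le C\sum_{l=1}^kg_{D\pm z^l}(x)^2\qquad\text{for all }z\in\mathcal Z,\ x\in Q.$$

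**Proof.** Part (a) is trivial for heavy $x'$, so let $x'$ be light. Fix $x\in Q$, take $u$ and $\Gamma$ as in (A.4), and put $K'=\kappa\{(x-x')/h\}$.

If $\Gamma$ is singular, it remains so after a deletion. It also remains so after an addition. Indeed, a null vector represents a polynomial that vanishes at the design points in $Q$, and this polynomial vanishes at $x'$ because $\ell_D(x')<\infty$. In this case $f_{D\pm z}(x)=f_D(x)=0$.

Suppose that $\Gamma$ is nonsingular. By (A.4), $\Delta=1\pm K'u^{\mathsf T}\Gamma^{-1}u$ lies in $[1/2,3/2]$. The Sherman–Morrison formula gives

$$f_{D\pm z}(x)=f_D(x)\pm\Delta^{-1}K'\,(e^{\mathsf T}\Gamma^{-1}u)\{y'-u^{\mathsf T}\Gamma^{-1}T(x)\}. \tag{A.5}$$

For $x=x'$ this reads $f_{D\pm z}(x')-y'=\{f_D(x')-y'\}/\Delta$, with $|\Delta-1|\le\ell_D(x')/\kappa_0$. The two fits lie on the same side of $y'$. If the one nearer to $y'$ is outside $[-1,1]$, their truncations agree. Otherwise it is within $3/2$ of $y'$, and the fits differ by at most $3|\Delta-1|$. This proves (a).

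For (b), put $N_x(z)=\Delta\{f_{D\pm z}(x)-m(x)\}$, or $N_x(z)=-m(x)$ in the singular case. By (A.5), $N_x$ agrees on $\mathcal Z$ with a polynomial in $z$ of bounded degree. By (A.1), $|g_{D\pm z}(x)|$ lies between two positive constant multiples of $\min\{1,|N_x(z)|\}$.

Let $\Phi(z)$ be the vector of monomials in $z$ up to that degree. From the bounded set $\Phi(\mathcal Z)$, choose a basis $\Phi(z^1),\dots,\Phi(z^k)$ of its span whose volume is at least half the supremum over such bases. By Cramer's rule, every $\Phi(z)$ with $z\in\mathcal Z$ has coordinates in $[-2,2]$ in this basis. Thus $|N_x(z)|\le2\sum_l|N_x(z^l)|$ for all $x\in Q$, which proves (b). □

By (a) and (A.3),

$$\sum_{X_i\in Q}|g_{D-z_i}(X_i)-g_D(X_i)|\le C. \tag{A.6}$$

### A.3. Uniformity in the parameters

We use the following form of the theorem of Warren (1968); see Pollack and Roy (1993). A list of $k$ real polynomials, of bounded degree and in a bounded number of variables, produces at most $(Ck)^C$ sign vectors in $\{-1,0,1\}^k$.

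Fix $N$ observations and $k$ evaluation points. The interval $[1,2]$ splits into at most $Nk+1$ intervals on which the contents of all $k$ windows are fixed. On each of them, any fitted value, leave-one-out fitted value, or weight attached to a response is a ratio of polynomials of bounded degree in $(1/h,\Lambda)$. It is 0 where the denominator vanishes. Comparing these ratios with the multiples of $\epsilon\in(0,1)$ gives the following counting rule.

> **(C)** After truncation to $[-1,1]$ and rounding down to multiples of $\epsilon$, any $k$ such quantities take jointly at most $\{C(N+1)k/\epsilon\}^C$ values as $\theta$ varies.

Now fix a cell $Q$ and the data outside it. For $x\in Q$, the contributions of the observations in $Q$ to $S(x)$ and $T(x)$ are polynomials in $(x,1/h)$. Their coefficients are linear in the vector $\nu$ of the sums $\sum_{X_j\in Q}X_j^a$ and $\sum_{X_j\in Q}X_j^aY_j$, where the multi-index $a$ has bounded order.

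Letting $\nu$ vary freely defines functions $f_{\theta,\nu}$ and $g_{\theta,\nu}=\tau(f_{\theta,\nu})-m$ on $Q$. The family $\mathcal G_Q=\{g_{\theta,\nu}\}$ depends only on the data outside $Q$. It contains $g_D$, and $g_{D\pm z}$ for every $z$ located in $Q$. Since $\nu$ has bounded dimension, (C) also holds for these fits as $(\theta,\nu)$ varies.

**Lemma A.2.** *For a data set of size $N$, the parameters can be partitioned into at most $\{Cn(N+1)\}^C$ sets, on each of which*

$$\sum_Q\big\{|A_Q(\theta)-A_Q(\theta')|+|B_Q(\theta)-B_Q(\theta')|\big\}\le1.$$

**Proof.** For the $A_Q$, apply (C) to the $N$ leave-one-out fits.

For the $B_Q$, it suffices to cover the functions $g_D$ in $L^1(\mu)$ with accuracy $\epsilon=1/(Cn)$. We use the argument of Dudley (1978). Suppose that $H\ge2$ of these functions are pairwise more than $\epsilon$ apart. Each pair differs by more than $\epsilon/2$ on a set of measure at least $\epsilon/4$. With positive probability, $\lceil8\epsilon^{-1}\log H\rceil$ independent points from $\mu$ meet all these sets. Then (C) gives $H\le\{C(N+1)\epsilon^{-2}\log H\}^C$, which implies the required bound on $H$. □

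The next lemma is a uniform Bernstein inequality. Its proof is symmetrization with a quadratic offset, as in Liang et al. (2015).

**Lemma A.3.** *Let $W_Q(\theta)$ be countably many independent random functions, with $|W_Q|\le b$ and $E\sup_\theta\sum_Q|W_Q|<\infty$. Suppose that the parameters can be partitioned into a random number $H$ of sets, with $EH\le\exp(L)$, on each of which $\sum_Q|W_Q(\theta)-W_Q(\theta')|\le Cb$. For $0<\eta\le1$, with probability at least $1-3\exp(-L)$,*

$$\Big|\sum_Q(W_Q-EW_Q)\Big|\le\frac\eta b\sum_QEW_Q^2+\frac{CbL}\eta\qquad\text{for all }\theta.$$

**Proof.** Take $b=1$. For $0<s\le1$, put

$$G=\sup_\theta\sum_Q\{s(W_Q-EW_Q)-s^2(W_Q^2+EW_Q^2)\}.$$

Let $(W_Q')$ be an independent copy, and let $\xi_Q$ be independent random signs. Jensen's inequality and symmetry give

$$E\exp(G)\le E\sup_\theta\exp\sum_Q\{s\xi_Q(W_Q-W_Q')-s^2(W_Q^2+W_Q'^2)\}.$$

For fixed $\theta$, the average of the exponential over the signs is at most 1, because $\cosh t\le\exp(t^2/2)$. Choose one parameter from each set of the common refinement of the two partitions. This gives $E\exp(G)\le C(EH)^2$. Hence $G\le CL$ with probability at least $1-\exp(-L)$.

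Apply this to $W_Q^2$ with $s=1/2$, obtaining $\sum W_Q^2\le3\sum EW_Q^2+CL$. Then apply it to $W_Q$ and $-W_Q$ with $s=\eta/4$. □

Below, Lemma A.3 is always applied to each class of cells separately, and the bounds are added.

### A.4. Comparison of $A$ and $B$

In this subsection, until the end of the proof of Lemma A.5, $D$ is a Poisson process with intensity $n\Pi$, where $\Pi$ is the law of $(X,Y)$. Let $N$ be its size and $N_Q$ the number of its design points in $Q$.

**Lemma A.4.** *There is an event $\mathcal R$ of probability at least $1-\exp(-L)$ on which, for all $Q$ and all $g\in\mathcal G_Q$,*

$$\Big|\Big\{\sum_{X_i\in Q}g(X_i)^2\Big\}^{1/2}-\Big\{n\int_Qg^2\,d\mu\Big\}^{1/2}\Big|\le C\sqrt L,\qquad n\int_Q\min(1,\ell_D)\,d\mu\le CL. \tag{A.7}$$

**Proof.** We use the relative deviation inequalities of Vapnik and Chervonenkis (Boucheron et al., 2005, Theorem 5.1), in the following form. Suppose that a class of sets picks out at most $H$ subsets of any $2k$ points, and let $P_k$ be the empirical measure of $k$ independent points from $P$. Then, with probability at least $1-8H\exp(-t)$, every set $F$ in the class satisfies

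$$\big|\{kP_k(F)\}^{1/2}-\{kP(F)\}^{1/2}\big|\le2\sqrt t.$$

Condition on all the cell counts and on the data outside $Q$. Take the sets $\{x\in Q:|g(x)|>y\}$, for $g\in\mathcal G_Q$ and $y>0$. Add the sets on which $G-U(x)U(x)^{\mathsf T}$ fails to be nonnegative definite, for symmetric matrices $G$. The latter include every possible set $\{\ell_D>y\}$, and are described by the signs of principal minors. The sign count of Section A.3, with $y$ or $G$ as further variables, gives $H\le\{C(N+1)\}^C$ for $k=N_Q$. We apply the inequality with $t=CL$, sum over the at most $N$ nonempty cells, and take expectations.

Next put $n_Q=n\mu(Q)$. At most $n$ cells have $n_Q\ge1$, and for them Chernoff's bound gives $\Pr(|\sqrt{N_Q}-\sqrt{n_Q}|>\sqrt t)\le2\exp(-t)$. For the other cells, $\Pr(N_Q\ge k)\le n_Q/k!$ for $k\ge1$, and $\sum_Qn_Q=n$.

It follows that, with probability at least $1-\exp(-L)$, every one of the above sets $F$, in every cell, satisfies

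$$\big|(\#\{i:X_i\in F\})^{1/2}-\{n\mu(F)\}^{1/2}\big|\le C\sqrt L.$$

Write $g^2$ and $\min(1,\ell_D)$ as integrals of indicators of level sets over a bounded range of levels. The triangle inequality in $L^2$ of the level, together with (A.3), gives (A.7). □

**Lemma A.5.** *For a sample of fixed size $n$ and $0<\eta\le1$, with probability at least $1-C\sqrt n\exp(-L)$,*

$$|A-B|\le C\eta B+C\eta^{-3}\exp(1/\eta)L^2\qquad\text{for all }\theta. \tag{A.8}$$

**Proof.** We begin with the Poisson process. By (A.6) and (A.7), on $\mathcal R$,

$$|\sqrt{A_Q}-\sqrt{B_Q}|\le C\sqrt L. \tag{A.9}$$

*Step 1: two bounds from Lemma A.1.* For $t\ge L$, define

$$F_Q^-=\sum_{X_i\in Q}g_{D-z_i}(X_i)^2\,I\{B_Q(D-z_i)\le t\},$$

$$F_Q^+=n\int_{Q\times\mathbb R}g_D(x)^2\,I\{B_Q(D+z)\le t\}\,\Pi(dz),\qquad z=(x,y).$$

Clearly $F_Q^-\le A_Q$ and $F_Q^+\le B_Q$. We claim that both are at most $Ct$ on $\mathcal R$, however large $B_Q(D)$ may be.

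For $F_Q^-$, the heavy points contribute at most $C$. Apply Lemma A.1(b) to the light $z_i$ in $Q$ with $B_Q(D-z_i)\le t$, if there are any. Then (A.7) gives

$$F_Q^-\le C+C\sum_l\sum_{X_i\in Q}g_{D-z^l}(X_i)^2\le C+C\sum_l\{B_Q(D-z^l)+L\}\le Ct.$$

For $F_Q^+$, apply Lemma A.1(b) to the light $z$ with $B_Q(D+z)\le t$. For such $z=(x,y)$, parts (a) and (b) give

$$g_D(x)^2\le C\sum_lg_{D+z^l}(x)^2+C\min\{1,\ell_D(x)\}.$$

This inequality is trivially true for heavy $x$ as well. Integrating it and using (A.7) gives $F_Q^+\le C\sum_lB_Q(D+z^l)+CL\le Ct$.

*Step 2: the bias caused by discarding large cells.* The Mecke equation (Last and Penrose, 2017, Chapter 4) states that, for measurable $\phi\ge0$,

$$E\sum_{z\in D}\phi(z,D-z)=n\int E\phi(z,D)\,\Pi(dz).$$

It yields the two identities

$$EF_Q^-=E\{B_QI(B_Q\le t)\},\qquad EF_Q^+=E\{A_QI(B_Q\le t)\}.$$

On $\{B_Q\le t\}$, and outside $\mathcal R$, bound $F_Q^-$ by $A_Q$ and $F_Q^+$ by $B_Q$. Elsewhere use Step 1. This gives

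$$|E\{(A_Q-B_Q)I(B_Q\le t)\}|\le Ct\Pr(B_Q>t)+\rho_Q, \tag{A.10}$$

where $\rho_Q=E\{(A_Q+B_Q)I(\mathcal R^c)\}$. Since $A+B\le C(N+n)$, the Cauchy–Schwarz inequality gives $\sum_Q\rho_Q\le1$.

Set $t_0=L/\eta^2$ and $t_1=\exp(1/\eta)t_0$, and define

$$\omega(y)=\eta\int_{t_0}^{t_1}I(y\le t)\,\frac{dt}t,\qquad\beta=\sum_QE\min(B_Q,t_1).$$

The function $\omega$ equals 1 on $[0,t_0]$, vanishes beyond $t_1$, and has Lipschitz constant at most 1. Integrating (A.10) against $\eta\,dt/t$ gives

$$\sum_Q|E\{(A_Q-B_Q)\omega(B_Q)\}|\le C\eta\beta+1. \tag{A.11}$$

*Step 3: summation over the cells.* By (A.9), we can choose $b=Ct_1\ge t_1$ so that

$$W_Q=\{\min(A_Q,b)-B_Q\}\,\omega(B_Q)$$

equals $(A_Q-B_Q)\omega(B_Q)$ on $\mathcal R$. We have $|W_Q|\le b$. By (A.11), $|\sum_QEW_Q|\le C\eta\beta+2$ and

$$b^{-1}\sum_QEW_Q^2\le\sum_QE\{(A_Q+B_Q)\omega(B_Q)\}\le C\beta+1.$$

The $W_Q$ within a class are independent, and Lemma A.2 supplies the partition required in Lemma A.3. Apply that lemma to $W_Q$, and also to $\min(B_Q,t_1)$ with $1/2$ in place of $\eta$. With probability at least $1-C\exp(-L)$, for all $\theta$,

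$$\Big|\sum_QW_Q\Big|\le C\eta\beta+Ct_1L/\eta,\qquad\beta\le2B+Ct_1L.$$

Finally, $1-\omega(B_Q)$ vanishes unless $B_Q>L/\eta^2$. So (A.9) gives $|A_Q-B_Q|\{1-\omega(B_Q)\}\le C\eta B_Q$ on $\mathcal R$. These bounds prove (A.8) for the Poisson process.

Conditioning on $N=n$ gives the sample of fixed size. This event has probability at least $1/(3\sqrt n)$, which completes the proof. □

### A.5. The cross term

Return to the sample of size $n$, and condition on the design. All expectations and probabilities in this subsection are conditional. Write $g_i=g_{D-z_i}(X_i)$, $\bar A_Q=EA_Q$ and $\bar A=EA$.

For light $X_i$, write $f_{D-z_i}(X_i)=\sum_{j\ne i}w_{ij}Y_j$. Let $\Gamma=S(X_i)+\Lambda$. If $\Gamma$ is singular, all these weights are 0. Otherwise, $K\le1$ and (A.4) give

$$\sum_jw_{ij}^2\le e^{\mathsf T}\{\Gamma-K(0)ee^{\mathsf T}\}^{-1}e\le2\ell_D(X_i)/\kappa_0\le1. \tag{A.12}$$

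Put $\zeta_i=\sum_jw_{ij}\varepsilon_j$ and $v_i=E\zeta_i^2$. We first show that truncation cannot hide this variance:

$$v_i\le CEg_i^2\qquad\text{for light }X_i. \tag{A.13}$$

Let primes refer to an independent copy of the errors, and put $\chi=\zeta_i-\zeta_i'$. Then $E\chi^2=2v_i$. By (A.12) and the boundedness of the errors, $E\chi^4\le Cv_i$. By (A.1), $\min(1,|\chi|)\le C(|g_i|+|g_i'|)$. Since $\chi^2=\min(1,|\chi|)\max(|\chi|,\chi^2)$, the Cauchy–Schwarz inequality gives $v_i\le C(v_iEg_i^2)^{1/2}$. This is (A.13).

**Lemma A.6.** *For $0<\eta\le1$, with probability at least $1-C\exp(-L)$, for all $\theta$,*

$$\Big|\sum_i\varepsilon_ig_i\Big|\le C\eta\bar A+CL^2/\eta,\qquad\bar A\le C(A+L^2). \tag{A.14}$$

**Proof.** Put $g_i^0=\tau\{\sum_jw_{ij}m(X_j)\}-m(X_i)$ for light $X_i$, and $g_i^0=0$ for heavy $X_i$. Define

$$d_i=g_i-g_i^0,\qquad R_Q=\sum_{X_i\in Q}\varepsilon_id_i.$$

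For light points, $|d_i|\le|\zeta_i|$. Hence (A.13) gives, for every $i$,

$$(g_i^0)^2+Ed_i^2\le CEg_i^2. \tag{A.15}$$

*Step 1: moments of $R_Q$.* Since $d_i$ does not involve $\varepsilon_i$, we have $ER_Q=0$.

Let $i\ne j$ be light, put $\sigma_j^2=E\varepsilon_j^2$, and condition on all errors except $\varepsilon_i$ and $\varepsilon_j$. Then $\varepsilon_jd_i$ depends only on $\varepsilon_j$, and $\varepsilon_id_j$ only on $\varepsilon_i$. As a function of $\varepsilon_j$, $d_i$ has Lipschitz constant $|w_{ij}|$. Therefore

$$|E(\varepsilon_id_i\varepsilon_jd_j)|\le\sigma_i^2\sigma_j^2|w_{ij}w_{ji}|\le\tfrac12\sigma_i^2\sigma_j^2(w_{ij}^2+w_{ji}^2).$$

Summed over the light pairs in $Q$, this is at most the sum of $\sigma_i^2v_i$ over the light points in $Q$. The diagonal terms are bounded by (A.15). The part of $R_Q$ from the at most $C$ heavy points has square at most $CA_Q$. Altogether,

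$$ER_Q^2\le C\bar A_Q. \tag{A.16}$$

*Step 2: uniform bounds.* Consider a nonrandom set of vectors $v\in\mathbb R^n$ with an $n^{-2}$-net, in the maximum norm, of size at most $\exp(L)$. By Hoeffding's inequality, with probability at least $1-\exp(-2L)$, all its members satisfy

$$|v^{\mathsf T}\varepsilon|\le C\sqrt L\,(|v|+1/n).$$

By (C), this applies to each of the following sets:

- the vectors $(g_i^0)_i$;
- the vectors $(w_{ij})_j$, for each light $i$;
- the vectors $(g(X_i)-g_i^0)_{X_i\in Q}$ with $g\in\mathcal G_Q$, for each nonempty cell, conditionally on the errors outside $Q$.

Let $\mathcal E$ be the event that all these bounds hold. Its probability is at least $1-\exp(-L)$. On $\mathcal E$, for all $\theta$ and $Q$,

$$\Big|\sum_i\varepsilon_ig_i^0\Big|\le C\sqrt L\,(\bar A^{1/2}+1),\qquad\sum_{X_i\in Q}d_i^2\le C_1L,\qquad|R_Q|\le C_2L. \tag{A.17}$$

The first bound uses (A.15). The second uses (A.12) and (A.3). For the third, take $g=g_D$ and use (A.6) and the second bound.

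*Step 3: summation over the cells.* Apply Lemma A.3 to $R_Q$ truncated to $[-C_2L,C_2L]$, with the partition supplied by (C). This truncation changes nothing on $\mathcal E$. It changes the sum of the means by at most $Cn\exp(-L)\le1$. By (A.16),

$$\Big|\sum_QR_Q\Big|\le C\eta\bar A+CL^2/\eta.$$

Together with the first bound in (A.17), this proves the first part of (A.14).

For the second part, put $a_Q=\sum_{X_i\in Q}(g_i^0)^2$, which is nonrandom. On $\mathcal E$ we have $|\sqrt{A_Q}-\sqrt{a_Q}|\le(C_1L)^{1/2}$. If $a_Q>4C_1L$, then $a_Q/4\le A_Q\le9a_Q/4$ on $\mathcal E$. Otherwise $A_Q\le9C_1L$ on $\mathcal E$. It follows that, on $\mathcal E$,

$$\bar A\le9A+\sum_QE\min(A_Q,9C_1L)+1.$$

Lemma A.3 bounds the last sum by $2A+CL^2$. □

### A.6. Proofs of the theorems

**Proof of Theorem 3.1.** By (A.2), (A.8) and (A.14), $n$ times the left side of (3) is at most

$$C\eta B+C\eta^{-3}\exp(1/\eta)L^2.$$

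Take $L$ to be a sufficiently large multiple of $L_n$, and sum the failure probabilities over the $p+1$ degrees and $J$ bandwidth intervals. Replace $\eta$ by $\eta/(3C)$, and undo the reductions of Section A.1. This proves (3) with relative error $\eta/3$.

Apply that bound at $\hat\theta$ and at any other $\theta\in\Theta$. Since $(1+\eta/3)/(1-\eta/3)\le1+\eta$, we obtain (4). □

**Proof of Theorem 3.2.** We show that truncation at a suitable level has no effect. First let $\lambda_0=0$. The fit is 0 unless some $K(Z_j)$ is positive. In the latter case, let bars denote averages with weights $K(Z_j)$, and put $V=\sum_jK(Z_j)(Z_j-\bar Z)^2$. Then

$$\hat m_\theta(x)=\bar Y-\frac{\bar Z\sum_jK(Z_j)(Z_j-\bar Z)Y_j}{\lambda_1+V}=\sum_jw_jY_j.$$

The Nadaraya–Watson estimator corresponds to $\lambda_1=\infty$.

We have $|m(X_j)-m(\bar X)|\le M_1h|Z_j-\bar Z|$, and $h|\bar Z|\le1$ for $x\in[0,1]$. Also $|\bar Z|\le1$ and $K\le1$. Hence

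$$\Big|\sum_jw_jm(X_j)\Big|\le M_0+M_1,\qquad|w|\le1+\frac{\sqrt V}{\lambda_1+V}\le\frac2{\sqrt\alpha}.$$

Given the design, there are at most $n^2+1$ possible windows. For each of them, the weights are rational functions of bounded degree in $(x,1/h,\lambda_1)$. By Warren's theorem, the vectors $\sqrt\alpha\,w/2$ have an $n^{-2}$-net of size $n^C$ in the maximum norm.

Apply (A4) to this net and to the individual errors, and do the same for the $n$ leave-one-out samples. With probability at least $1-\delta/3$, all these fits are bounded on $[0,1]$ by

$$M=C\{M_0+M_1+\sigma(L_n/\alpha)^{1/2}\}.$$

By the Sherman–Morrison formula, a positive $\lambda_0$ multiplies the fit by a factor in $[0,1]$. So the bound holds for all of $\Theta$.

On this event $\mathrm{CV}^*=\mathrm{CV}$ and $\mathrm{ISE}^*=\mathrm{ISE}$ on $\Theta$. For $C$ large, (A3) holds, and (A4) gives $r_n\le\delta/3$. Theorem 3.1, with $\delta/3$ in place of $\delta$, now gives (5). □

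**Proof of Theorem 3.3.** Here the constants $c,C>0$ may also depend on the distribution and on $\gamma$. Take $\delta=n^{-2}$, $h_0=n^{-(1-\gamma)/d}$ and $J=\lceil\log_2n\rceil$. With $M=\log n$, (A4) makes $r_n$ summable. For large $n$, the modified errors of Section A.1 have conditional variance at least $\sigma_0^2/2$.

We need a lower bound for the ISE. Consider a dyadic bandwidth interval $[h,2h]$ that meets $\Theta_n$, and its cells of side $\rho h$. A fixed cube of $\mu$-measure at least $3/4$ meets at most $Ch^{-d}$ cells. For small $c$, those among them with $\mu(Q)\ge ch^d$ carry mass at least $1/2$. By absolute continuity their total volume is bounded below, so there are at least $ch^{-d}$ of them. Since $\sum_Q\mu(Q^+)\le C$, at least half of them also satisfy $\mu(Q^+)\le Ch^d$.

We have $nh^d\ge n^\gamma$. By Chernoff's bound, outside events of summable probability, each such $Q$ contains at least $cnh^d$ design points, and $Q^+$ contains at most $Cnh^d$. Because $\mu$ has a density, the leave-one-out matrices in these cells are almost surely nonsingular for all $\theta$.

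Since $\Lambda e=0$, the weights satisfy $\sum_jw_{ij}=1$. Therefore $\sum_jw_{ij}^2\ge c/(nh^d)$. Summing (A.13) over the light points of these cells gives $M^2\bar A\ge ch^{-d}\ge cn^\gamma$, where $\bar A$ is in the scaled units of Section A.1. By (A.14) and (A.8), outside events of summable probability,

$$n\inf_{\Theta_n}\mathrm{ISE}\ge cn^\gamma-C(\log n)^4.$$

Now apply (4) with $\eta=C'/\log n$, where $C'$ is so large that $\exp(C/\eta)\le n^{\gamma/2}$. The Borel–Cantelli lemma gives (6).

Under (A5), the proof of Theorem 3.2 shows that, almost surely, truncation at $\log n$ has no effect for all large $n$. This proves the last assertion. □

**Proof of (8).** Here constants may also depend on $M$, the Hölder ball and the covering constant. Take $\theta=(p,h,I)$ with $h\le1$, and use cells of side $\rho h$. By exchangeability, $E\,\mathrm{ISE}(\theta)=EA/(n+1)$, where $A$ is computed from $n+1$ observations.

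Let $X_i\in Q$ and $\Gamma=S(X_i)+I$. Write the Taylor polynomial of $m$ at $X_i$ as $b^{\mathsf T}U\{(X_i-\cdot)/h\}$. Then $|b|\le C$, and the remainders $e_j$ at the design points in the window are $O(h^s)$. The conditional bias of the full-sample fit at $X_i$ is

$$e^{\mathsf T}\Gamma^{-1}\Big\{\sum_jK(Z_j)U(Z_j)e_j-b\Big\}.$$

By the Cauchy–Schwarz inequality, its square is at most $e^{\mathsf T}\Gamma^{-1}e\,\{\sum_jK(Z_j)e_j^2+|b|^2\}$. The conditional variance is at most $Ce^{\mathsf T}\Gamma^{-1}e$. By (A.3), (A.4) and (A.6), each nonempty cell therefore satisfies

$$\bar A_Q\le C\big[1+h^{2s}\#\{j:X_j\in Q^+\}\big].$$

At most $Ch^{-d_0}$ cells meet the support of $\mu$. Hence $E\,\mathrm{ISE}(\theta)\le C(h^{2s}+h^{-d_0}/n)$. Choose $h=n^{-1/(2s+d_0)}$, and apply (7) with $J=n$ and $\eta=1$. □
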